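# The Price of Withholding the Classifier in Online Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online strategic classification when the learner does not publish its classifier. In this model, introduced by Shao, Xie and Yang (2025), agents move along a manipulation graph in response to a $\gamma$-discounted average of past classifiers. Let $d$ be the Littlestone dimension of the hypothesis class, let $K=(k_{\rm in}+1)(k_{\rm out}+1)$ for maximum in- and out-degrees $k_{\rm in},k_{\rm out}$, and let $m=1/(1-\gamma)$ be the length of the agents' memory. The best known mistake bound in these parameters is $\widetilde O(dKm)$, while the known lower bounds involve $K$ and $m$ only separately. We close this gap by showing that the optimal deterministic mistake bound is
$$\Theta\!\left(d\,(K+m)\,\frac{\ln (K+m)}{\ln(2+m/K)}\right).$$
In the agnostic setting, our algorithm makes $O(K\cdot\mathsf{OPT}+d(K+m)\ln(K+m))$ mistakes, and the factor $K$ is optimal.

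We then turn to randomized learners, for which regret $O(\sqrt{T\ln|\mathcal H|})$ is attainable when classifiers are published. When they are withheld, regret is linear against adaptive adversaries. Against oblivious adversaries, we give an algorithm with regret $O(K^2(m\ln|\mathcal H|)^{1/3}T^{2/3})$. We show that $\widetilde\Omega(m^{1/3}T^{2/3})$ is unavoidable, even with four nodes and two hypotheses.

## 1 Introduction

In *strategic classification*, the people being classified change their observable features to obtain a favorable decision (Hardt et al., 2016). A loan applicant, for example, may rearrange her accounts without becoming more likely to repay. Most of the theory assumes that she knows the rule she faces. Many lenders keep their current rule private, and applicants then rely on what has worked before. This creates a difficulty in the *online* setting: after the learner corrects its rule, agents continue to aim at the old one.

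Shao, Xie and Yang (2025) formalized this situation. Feasible manipulations are the edges of a directed graph. Each agent moves to the reachable node that scores highest under a discounted average of past classifiers. Withholding then has two costs. Rejected agents may have moved, so one report implicates up to $K$ nodes. In addition, agents need about $m$ rounds to adjust to a change. Shao et al. proved that each cost is necessary, and gave an algorithm that pays their product. Their bounds leave open whether the costs must multiply.

In this paper, we first consider *deterministic* learners and determine the optimal mistake bound up to a constant factor. The two costs add, apart from a logarithmic factor that we identify. Our starting point is the *biased majority vote* of Ahmadi, Blum and Yang (2023), which labels a node positive as soon as a small fraction of the experts do. Their threshold is set by the degree of the graph. We lower it to about $1/(K+m)$ and hold it fixed throughout an epoch. The positive region then only shrinks. If the scores were level when the epoch began, agents adjust to each such change in one round, however long their memory. The learner therefore pays for memory only once per epoch.

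Next, we consider *randomized* learners in the agnostic setting. Randomization does not help against an adversary who sees the past classifiers. Against an oblivious adversary, we adapt the second idea of Ahmadi et al., which is to evaluate all experts at one random time in each block of rounds. They do so with an all-positive classifier, which keeps agents from moving. We instead write a test into the agents' scores. The resulting $T^{2/3}$ rate has been superseded for published classifiers, but we prove that it is optimal for withheld ones. Section 3 gives an overview of the results.

### 1.1 Related Work

Online strategic classification was first studied for linear classifiers (Dong et al., 2018; Chen et al., 2020). Ahmadi, Blum and Yang (2023) brought it to the manipulation graphs of Zhang and Conitzer (2021). For published classifiers, they proved a mistake bound of $O(k_{\rm out}(\mathsf{OPT}+\ln|\mathcal H|))$ and sublinear regret for randomized learners. Cohen et al. (2024) obtained $\widetilde\Theta(dk_{\rm out})$ mistakes for Littlestone classes, and Ahmadi, Yang and Zhang (2024) characterized the deterministic mistake bound of each instance. Hutton, Melrod and Shao (2026) achieved the optimal regret $O(\sqrt{T\ln|\mathcal H|})$, even against adaptive adversaries. In these graph models, an agent who cannot be accepted stays put.

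The closest work to ours is that of Shao, Xie and Yang (2025), whose model we use. For deterministic learners in the realizable case, they proved an upper bound of $\widetilde O(dKm)$. Their lower bounds are $\Omega(dK)$ in the limit $\gamma\to0$, and $\Omega(dm)$ for sufficiently large classes. We take from them the use of two-step neighborhoods after a false negative. The simpler of our two constructions in Section 4.3 adapts their memory lower bound. We know of no earlier agnostic guarantee in this model. Other models of imperfectly informed agents appear in Ghalme et al. (2021), Zrnic et al. (2021) and Bechavod et al. (2022).

We also use several tools from online learning. Splitting a weighted expert over the possible explanations of a mistake goes back to Auer and Long (1999), and was applied to strategic agents by Cohen et al. (2024). Our $K\ln K$ lower bound parallels that of Long (2017) for bandit feedback. Our loss estimator uses barycentric spanners (Awerbuch and Kleinberg, 2004), and blocking against an environment with memory appears in Arora, Dekel and Tewari (2012). Our $T^{2/3}$ lower bound uses the multi-scale random walk of Dekel, Ding, Koren and Peres (2014). Cheng, Zhou and Ji (2023) extended their bound to learners with extra observations.

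## 2 Model

### 2.1 Manipulation Graph

Let $\mathcal X$ be a countable set of feature vectors, and let $G$ be a known directed graph on $\mathcal X$ with in-degrees at most $k_{\rm in}$ and out-degrees at most $k_{\rm out}$. We write $N^+[x]$ and $N^-[x]$ for the out- and in-neighborhoods of $x$, both including $x$. An agent at $x$ can report any node of $N^+[x]$. Define
$$B(v)=\bigcup_{x\in N^-[v]}N^+[x],\qquad K=(k_{\rm in}+1)(k_{\rm out}+1).$$
An agent who reports $v$ can reach only nodes of $B(v)$. Note that $|B(v)|\le K$, and that $u\in B(v)$ if and only if $v\in B(u)$.

### 2.2 Strategic Classification with a Withheld Classifier

A classifier is a map $h:\mathcal X\to\{0,1\}$. Fix a known discount factor $\gamma\in(0,1)$, and put
$$m=\frac1{1-\gamma},\qquad L=K+m .$$
Agents summarize the learner's past classifiers by the *scores*
$$s_1\equiv0,\qquad s_{t+1}=\gamma s_t+h_t .$$
Scores lie in $[0,m)$ and change by at most $1$ per round. Normalizing them into an average does not affect best responses. We often use the bound $\gamma^{m}\le 1/e$.

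In round $t$, the learner chooses a classifier $h_t$, and the adversary chooses an agent $(x_t,y_t)\in\mathcal X\times\{0,1\}$. The agent reports
$$v_t\in\arg\max_{v\in N^+[x_t]}s_t(v),$$
with ties broken by the adversary. The learner observes only $(v_t,y_t)$, and makes a mistake if $h_t(v_t)\ne y_t$. An *adaptive* adversary knows the algorithm and all earlier rounds. An *oblivious* adversary fixes the sequence $(x_t,y_t)_{t\le T}$ in advance.

**Learner's Objective:** If a classifier $h$ were published, an agent at $x$ would receive the label $\bar h(x)=\max_{u\in N^+[x]}h(u)$. Let $\mathsf{Mistake}(T)$ be the learner's number of mistakes. For a hypothesis class $\mathcal H$, define
$$\mathsf{OPT}=\min_{h\in\mathcal H}\sum_{t=1}^T\mathbf 1\{\bar h(x_t)\ne y_t\},\qquad \mathsf{Regret}(T)=\mathsf{Mistake}(T)-\mathsf{OPT}.$$
The sequence is *realizable* if $\mathsf{OPT}=0$. The learner's classifiers need not belong to $\mathcal H$.

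We use two facts from Littlestone (1988). First, $\mathrm{Ldim}(\mathcal H)$ is the optimal deterministic mistake bound without manipulation. Second, every nonempty class $F$ of finite Littlestone dimension has a classifier $\mathrm{SOA}_F$ with the following property. Writing $F_{u\to y}=\{h\in F:h(u)=y\}$,
$$\mathrm{SOA}_F(u)\ne y\ \text{ and }\ F_{u\to y}\neq\emptyset\quad\Longrightarrow\quad \mathrm{Ldim}(F_{u\to y})<\mathrm{Ldim}(F).\tag{1}$$

## 3 Overview of Results

| Setting | Published (known) | Withheld: upper bound | Withheld: lower bound |
|---|---|---|---|
| Deterministic, realizable | $\widetilde\Theta(dk_{\rm out})$ | $O\big(\frac{dL\ln L}{\ln(2L/K)}\big)$, Theorem 4.3(a) | $\Omega\big(\frac{dL\ln L}{\ln(2L/K)}\big)$, Theorem 4.5 |
| Deterministic, agnostic | factor $\Theta(k_{\rm out})$ on $\mathsf{OPT}$ | $O(K\cdot\mathsf{OPT}+dL\ln L)$, Theorem 4.3(b) | $\Omega(K\cdot\mathsf{OPT})$, Theorem 5.1 |
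| Randomized, adaptive | $\Theta(\sqrt{T\ln\lvert\mathcal H\rvert})$ | $T$ | $T/4$, Theorem 5.1 |
| Randomized, oblivious | $\Theta(\sqrt{T\ln\lvert\mathcal H\rvert})$ | $O(K^2(m\ln\lvert\mathcal H\rvert)^{1/3}T^{2/3})$, Theorem 5.3 | $\widetilde\Omega(m^{1/3}T^{2/3})$, Theorem 5.4 |

*Table 1. The first two rows bound mistakes, and the last two bound expected regret. Here $L=K+m$.*

**Deterministic Classifiers:** The optimal realizable bound is $\Theta(dK\ln K)$ when $m\le K$, and $\Theta(dm)$ when $m\ge K^2$. Up to logarithms, it improves the previous bound by a factor of $\min\{K,m\}$. In particular, memory of length up to $K$ does not change the worst-case order. In the agnostic case, the factor multiplying $\mathsf{OPT}$ does not depend on the memory.

**Randomized Algorithms:** Withholding changes the exponent of $T$ from $1/2$ to $1$ against adaptive adversaries, and from $1/2$ to $2/3$ against oblivious ones. Both statements hold for every $\gamma\in(0,1)$. The oblivious bounds match in $T$ and $m$ up to a logarithm. We do not claim that their dependence on $K$ is optimal.

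## 4 Deterministic Classifiers

### 4.1 Stale scores and how to erase them

The following example shows why changing the classifier can be expensive.

**Example 4.1.** Let $x$ have edges to $u$ and $v$, which have no outgoing edges. Suppose the learner has long labeled only $v$ positive, and then discovers that the target labels only $u$ positive. The score of $v$ is close to $m$, so it stays ahead for about $m/2$ more rounds at least. During that time, a positive agent at $x$ and a negative agent at $v$ both report $v$. The learner can be made to err in each of these rounds, although it knows the target.

Waiting out this delay after every update gives the product $Km$. However, the delay in the example comes from a newly positive node having to catch up. We will arrange for that to happen rarely. A *reset* consists of $\lceil m\rceil$ rounds in which the learner ignores its feedback and plays
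$$h_t(v)=\mathbf 1\{s_t(v)<m/2\}.$$

**Lemma 4.2.** *Consider a reset started from arbitrary scores.*

*(a) When it ends, any two scores differ by at most $1$.*

*(b) Suppose that round $t-1$ comes after the reset, that $u$ is labeled $1$ in every round from the end of the reset through $t-1$, and that $h_{t-1}(v)=0$. Then $s_t(u)>s_t(v)$.*

*Proof.* Fix a node and let $e_t=s_t-m/2$ at that node. Since $(1-\gamma)m=1$, we have $e_{t+1}=\gamma e_t+h_t-\frac12$. During a reset, this gives
$$|e_{t+1}|=\big|\gamma|e_t|-\tfrac12\big|\le\max\{\tfrac12,\ |e_t|-\tfrac12\}.$$
Initially $|e_t|\le m/2$, so $|e_t|\le\frac12$ at the end. This proves (a).

For (b), the difference $s(v)-s(u)$ is at most $1$ after the reset. It remains at most $1$ while $u$ is labeled $1$. After round $t-1$ it is at most $\gamma-1<0$. ∎

### 4.2 Upper Bound: Biased Vote with a Frozen Threshold

An *expert* is a pair $(F,w)$ of a nonempty class $F\subseteq\mathcal H$ and a weight $w$. It predicts according to $\mathrm{SOA}_F$. The algorithm runs in epochs, each beginning with a reset. It labels a node positive if the experts supporting it hold a $\theta$ fraction of the weight *present at the start of the epoch*. Experts blamed for a mistake lose weight and produce corrected copies. These copies do not vote until the next epoch.

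> **Algorithm 1: Biased vote with a frozen threshold**
>
> **Parameters:** $0<\theta<1/(3K)$ and $0<\varepsilon\le1$. Start with the single active expert $(\mathcal H,1)$, and repeat the following epoch.
>
> 1. Let $W$ be the total active weight. Perform a reset.
> 2. While the active weight exceeds $2K\theta W$:
>    - Set $h_t(v)=1$ exactly when the active experts predicting $1$ at $v$ have weight at least $\theta W$. Observe $(v_t,y_t)$.
>    - On a false positive, *update* with $C=\{v_t\}$.
>    - On a false negative, do nothing if $t$ is the first round after the reset or if $h_t\ne h_{t-1}$. Otherwise *update* with $C=\{u\in B(v_t):h_t(u)=0\}$.
> 3. Activate all waiting experts.
>
> **Update with $C$:** Blame each active expert $(F,w)$ that predicts $1-y_t$ on all of $C$. For each $u\in C$ with $F_{u\to y_t}\ne\emptyset$, it creates a waiting expert $(F_{u\to y_t},\varepsilon\theta w)$. Its own weight becomes $(1-\varepsilon)w$.

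**Theorem 4.3.** *Let $d=\mathrm{Ldim}(\mathcal H)$. The following hold for every $T$ and every adversary.*

*(a) In the realizable case, Algorithm 1 with $\theta=1/(6L)$ and $\varepsilon=1$ satisfies*
$$\mathsf{Mistake}(T)\le 14(d+1)L\,\frac{\ln(6L)}{\ln(2L/K)}.$$

*(b) In general, Algorithm 1 with $\theta=1/(6K)$ and $\varepsilon=K/(2L)$ satisfies*
$$\mathsf{Mistake}(T)\le 26K\cdot\mathsf{OPT}+26L\big(1+d\log_2(12L)\big).$$

*Proof.* We bound the number of mistakes in one epoch, and then the number of epochs.

First, every update blames weight at least $\theta W$. For a false positive, this is the definition of $h_t$. For a false negative, each of the at most $K$ nodes of $C$ is supported by weight less than $\theta W$. The active weight exceeds $2K\theta W$, so weight at least $K\theta W$ is blamed.

Each update therefore removes active weight at least $\varepsilon\theta W$, and an epoch has at most $1/(\varepsilon\theta)$ updates. The vote changes only after an update, so at most $1+1/(\varepsilon\theta)$ false negatives are ignored. Including the reset, an epoch contains at most
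$$m+2+\frac2{\varepsilon\theta}\tag{2}$$
mistakes.

Next, an expert that loses weight $\varepsilon w$ creates waiting weight at most $K\varepsilon\theta w$. The waiting weight created in an epoch is thus at most $K\theta W$. The epoch ends with active weight at most $2K\theta W$. After $E$ completed epochs, the total weight is at most $(3K\theta)^E$.

Now let $h^\star$ attain $\mathsf{OPT}$. We claim that if an update occurs in a round with $\bar h^\star(x_t)=y_t$, then $h^\star(u)=y_t$ for some $u\in C$.

For a false positive, $h^\star$ vanishes on $N^+[x_t]$, which contains $v_t$. For a false negative, choose $u\in N^+[x_t]\subseteq B(v_t)$ with $h^\star(u)=1$, and suppose that $h_t(u)=1$. Within the epoch, the active experts and the threshold are fixed, and weights only decrease. Hence $u$ has been labeled $1$ ever since the reset. The mistake was not ignored, so round $t-1$ comes after the reset and $h_{t-1}(v_t)=h_t(v_t)=0$. Lemma 4.2(b) gives $s_t(u)>s_t(v_t)$, contradicting the choice of $v_t$. Thus $u\in C$, which proves the claim.

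We follow one expert whose class contains $h^\star$, starting with $(\mathcal H,1)$. If it is blamed in a round where $h^\star$ errs, we stay with it. If it is blamed in any other round, we pass to its copy $F_{u\to y_t}$ for the node $u$ given by the claim. By (1), we pass to a copy at most $d$ times. Consequently,
$$(3K\theta)^E\ \ge\ (\varepsilon\theta)^d(1-\varepsilon)^{\mathsf{OPT}},\tag{3}$$
where the last factor is $1$ if $\mathsf{OPT}=0$.

In case (a), the quantity (2) is at most $14L$, and (3) gives $E\le d\ln(6L)/\ln(2L/K)$. In case (b), the quantity (2) is at most $26L$. Since $1-\varepsilon\ge4^{-\varepsilon}$ for $\varepsilon\le\frac12$, (3) gives $E\le d\log_2(12L)+(K/L)\,\mathsf{OPT}$. At most $E+1$ epochs are started, and both bounds follow. ∎

**Remark 4.4.** Suppose each agent has its own unknown discount factor in $(0,\gamma]$. Replace the reset by $\lceil m\ln m\rceil$ rounds of the all-positive classifier. Under every such factor, scores then differ by at most $m\gamma^{m\ln m}\le1$, so Lemma 4.2 still holds. Theorem 4.3 follows with $m$ replaced by $m\ln(em)$.

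### 4.3 Lower Bound

We now show that Theorem 4.3(a) is optimal, including its logarithmic factor.

**Theorem 4.5.** *There is a universal constant $c>0$ with the following property. For all $\gamma\in(0,1)$, $k_{\rm in}\ge3$, $k_{\rm out}\ge2$ and $d\ge17$, there are a graph satisfying these degree bounds and a class with $\mathrm{Ldim}(\mathcal H)\le d$, such that every deterministic learner makes at least*
$$c\,dL\,\frac{\ln L}{\ln(2L/K)}$$
*mistakes on some realizable sequence.*

The graph consists of disjoint copies of the following *gadget*. Put $q_0=(k_{\rm in}-1)(k_{\rm out}-1)\ge K/6$, and take $q$ colors, where $2\le q\le q_0$. Divide the colors into at least $2$ and at most $k_{\rm in}-1$ groups, each of size at most $k_{\rm out}-1$.

Start from one uncolored node. For every node $v$ and every group, create a new uncolored node, called a *fan of $v$*. It has an edge to $v$, and an edge to one new node of each color in the group. Apply this rule to all new nodes as well. The resulting countable graph satisfies the degree bounds, and its colored nodes have no outgoing edges.

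Each of our hypotheses *selects* one color in each gadget, and labels exactly the nodes of that color positive. At any time the scores take finitely many values. We may therefore define the *leader* of a gadget as its first node of maximum score, in a fixed enumeration.

**Lemma 4.6.** *Let $v$ be the leader of a gadget in which $h$ selects a color. There are nodes $x$ and $x'$, each having $v$ as a best response, with $\bar h(x)=1$ and $\bar h(x')=h(v)$.*

*Proof.* Let $x$ be the fan of $v$ whose group contains the selected color, and let $x'$ be any other fan of $v$. ∎

*Proof of Theorem 4.5.* The learner is deterministic and sees only reports and labels. We may therefore construct the pairs $(v_t,y_t)$ first, and choose the target and the agents afterwards. By Lemma 4.6, showing the leader with label $1$ is consistent with every target. Showing the leader or a colored node with label $0$ is consistent with every target that labels this node $0$.

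**One step of the adversary.** Declare some colors *light*, and the others *heavy*. A *step* on a gadget repeats the following, where $v$ is the current leader.

1. If $h_t(v)=0$, show $(v,1)$. End the step, and *exclude* an arbitrary light color.
2. Otherwise, if $h_t(u)=1$ for a light node $u$, show $(u,0)$. End the step, and *exclude* the color of $u$.
3. Otherwise, show $(v,1)$ and continue.

The first two cases force a mistake. Suppose the third case occurs $\lceil3m\rceil$ times in a row. Then the maximum score is at least $m(1-e^{-3})>0.95m$, and all light scores are at most $me^{-3}<0.05m$.

The adversary now *commits* to the selected color being light. For the next $\lceil m/4\rceil$ rounds, it shows $(v,1-h_t(v))$ for the current leader $v$, and then the step ends. Before each of these rounds, every score has moved by less than $m/4$ since the commitment. Hence the leader is never light, and these pairs are consistent with the commitment.

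Thus a step ends either with one mistake and one excluded light color, or with $\lceil m/4\rceil$ mistakes and a commitment. This holds whatever the scores were when the step began.

It suffices to force $\Omega(L\ln L/\ln(2L/K))$ mistakes using a class of dimension at most $17$. We can then take the product of $\lfloor d/17\rfloor$ copies on disjoint graphs and attack them in turn. Let $K_0$ be a sufficiently large universal constant.

**Case 1: $K<K_0$ or $m>K^2$.** Here the required bound is $\Omega(m)$. Use $n=\lceil m\rceil$ gadgets, each with one light and one heavy color. The class is $\{h^0,\dots,h^n\}$. Hypothesis $h^0$ always selects the heavy color, and $h^i$ differs from it only in gadget $i$. When predicting with $h^0$, the first mistake identifies the target, so the dimension is at most $1$.

Run steps on gadgets $1,2,\dots,n$, stopping after the first commitment. A commitment in gadget $i$ yields at least $m/4$ mistakes and is consistent with $h^i$. If there is no commitment, there are $n$ mistakes and $h^0$ is consistent.

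**Case 2: $K\ge K_0$ and $m\le K^2$.** Use $n=\lceil L\ln L\rceil$ gadgets with $q=q_0$ colors. Define a distribution on the colors as follows.

- If $m\le K$, all colors are light and equally likely.
- If $m>K$, there are $\lfloor q/2\rfloor$ light colors of probability $1/L$ each. The heavy colors share the remaining probability equally.

Every color has probability at most $2/q\le12/K$. The *price* of an exclusion or a commitment is $-\ln p$, where $p$ is the probability that a random color respects it.

An exclusion has price at most $24/L$. A commitment has price $0$ if $m\le K$. If $m>K$, it yields at least $L/8$ mistakes and has price
$$\ln\frac{L}{\lfloor q/2\rfloor}\le\ln\frac{18L}K\le3\ln\frac{2L}K .$$
So in every step, the price is at most $36\ln(2L/K)/L$ times the number of mistakes. It is also at most $\ln L$.

Run steps on successive gadgets until the total price reaches $\ln L$ or the gadgets run out. In either event, the learner makes at least
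$$\frac{L\ln L}{36\ln(2L/K)}$$
mistakes, and the total price is at most $2\ln L$.

Let $\mathcal H$ consist of $\lceil L^4\rceil$ random hypotheses, with all selected colors drawn independently. Fix a sequence of step outcomes with total price at most $2\ln L$. Each hypothesis respects it with probability at least $L^{-2}$, so the probability that none does is at most $e^{-L^2}$. There are at most $(q+2)^n=e^{O(L\ln^2L)}$ such sequences. For large $K_0$, with probability greater than $1/2$, all of them have a consistent target in $\mathcal H$.

It remains to bound the dimension. Call a pair (gadget, color) a *cell*. Since $L\le2K^2$ and $K_0$ is large, there are at most $K^4$ cells and $K^9$ hypotheses. The probability that some $14$ hypotheses all select the same $14$ cells is at most
$$K^{13\cdot14}(12/K)^{196}=12^{196}K^{-14}<\tfrac12 .$$
Fix a class with no such configuration, and with a consistent target for every outcome sequence above.

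Without manipulation, this class can be learned by predicting $1$ only on cells in which a positive label has been seen. Each mistake reveals a new cell of the target. After $14$ mistakes at most $13$ hypotheses remain, and Halving makes at most $3$ more. Hence $\mathrm{Ldim}(\mathcal H)\le17$. ∎

## 5 Randomized Algorithms

### 5.1 Linear regret against adaptive adversaries

Fresh randomness in $h_t$ does not affect the report $v_t$. An adversary who knows the scores can exploit this, much as in the fractional model of Ahmadi, Blum and Yang (2023).

**Theorem 5.1.** *For all $\gamma\in(0,1)$, $k_{\rm in}\ge3$ and $k_{\rm out}\ge2$, there are a graph satisfying these degree bounds, a class of Littlestone dimension $1$, and an adaptive adversary, such that every randomized learner satisfies*
$$\mathbb E[\mathsf{Mistake}(T)]=\frac T2\ge\frac K6\,\mathbb E[\mathsf{OPT}]\qquad\text{and}\qquad\mathbb E[\mathsf{Regret}(T)]\ge\frac T4 .$$

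*Proof.* Use one gadget with $q_0$ colors, and one hypothesis per color. Draw $h^\star$ uniformly. In each round, draw $y_t$ by a fair coin. Using Lemma 4.6, send the agent $x$ if $y_t=1$ and the agent $x'$ otherwise, and let it report the leader.

The learner errs with probability $1/2$ in each round. Its observations, and hence the leaders, are independent of $h^\star$. The hypothesis $h^\star$ errs only when $y_t=0$ and the leader has the selected color. Thus $\mathbb E[\mathsf{OPT}]\le T/(2q_0)$, and both claims follow from $q_0\ge\max\{2,K/6\}$. ∎

In particular, the factor $K$ in Theorem 4.3(b) cannot be improved by more than a constant, even with randomization and an additive $o(T)$ term.

### 5.2 Upper Bound: Probing Through the Scores

Against an oblivious adversary, we follow the block structure of Ahmadi, Blum and Yang (2023). Their exploration round reveals $x_t$, which we cannot arrange here. The next lemma shows that one report can still give an unbiased estimate for every hypothesis. Let $r=\lceil m\rceil$.

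**Lemma 5.2.** *There is a randomized procedure, called a probe, that occupies the $r+2$ rounds before a given round $\tau$. After seeing $v_\tau$, it returns numbers $R(h)\in[-K^3,K^3]$ with*
$$\mathbb E[R(h)]=1-\bar h(x_\tau)\quad\text{for every classifier }h.$$
*This holds for every $x_\tau$ fixed in advance, all initial scores, and all tie-breaking rules.*

*Proof.* For a node $v$ and a set $Z\subseteq B(v)\setminus\{v\}$, define
$$f_{v,Z}(x)=\mathbf 1\{v\in N^+[x],\ N^+[x]\cap Z=\emptyset\}.$$
Fix an enumeration of $\mathcal X$. Let $Z(v,h)$ consist of the nodes of $B(v)\setminus\{v\}$ that precede $v$ or are labeled $1$ by $h$. Then
$$\sum_{v:\,h(v)=0}f_{v,Z(v,h)}(x)=1-\bar h(x).\tag{4}$$
Indeed, the term for $v$ equals $1$ exactly when $v$ is the first node of $N^+[x]$ and $h$ vanishes on $N^+[x]$.

For fixed $v$, the functions $f_{v,Z}$ are supported on $N^-[v]$, so they span a space of dimension at most $K$. Choose among them a basis of maximum volume. By Cramer's rule, each $f_{v,Z}$ has coefficients in $[-1,1]$ in this basis. After padding with zero coefficients, we obtain sets $Z_{v,1},\dots,Z_{v,K}$ and numbers $\lambda_i(v,h)\in[-1,1]$ such that
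$$f_{v,Z(v,h)}=\sum_{i=1}^K\lambda_i(v,h)\,f_{v,Z_{v,i}}.\tag{5}$$

The set $B(v)$ meets $B(v')$ for at most $K^2$ nodes $v'$, including $v$. By greedy coloring, we can partition $\mathcal X$ into $K^2$ parts such that the sets $B(v)$ are disjoint within each part.

The probe draws a part $Q$ and an index $i\in[K]$ uniformly, and sets $Z=\bigcup_{v\in Q}Z_{v,i}$. It performs a reset, plays the indicator of $Z$, and then plays the indicator of $Z\cup Q$.

After the first of these two classifiers, nodes of $Z$ score strictly higher than nodes of $Q$, by Lemma 4.2(b). The second classifier multiplies these gaps by $\gamma>0$. By Lemma 4.2(a), it also puts each node of $Q$ ahead of each node outside $Z\cup Q$ by at least $1-\gamma^2$. An agent who can reach $v\in Q$ can reach only nodes of $B(v)$. Therefore, for $v\in Q$,
$$v_\tau=v\iff f_{v,Z_{v,i}}(x_\tau)=1 .$$

Return $R(h)=K^3\lambda_i(v_\tau,h)$ if $v_\tau\in Q$ and $h(v_\tau)=0$, and return $0$ otherwise. Each pair $(Q,i)$ has probability $K^{-3}$, so (4) and (5) give the stated expectation. ∎

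> **Algorithm 2: Hedge with one probe per block**
>
> Divide time into $n=\lfloor T/b\rfloor$ blocks of length $b>r+2$, and play arbitrarily in the remaining rounds. Call the last $b-r-2$ rounds of a block *eligible*. In block $j$:
>
> 1. Draw $h^{(j)}\in\mathcal H$ from the current Hedge distribution. Draw an eligible round $\tau$ uniformly.
> 2. Perform a reset and then play $h^{(j)}$ repeatedly. Interrupt this at the start of round $\tau-r-2$ to run a probe for round $\tau$.
> 3. After round $\tau$, perform a reset and then play $h^{(j)}$, stopping when the block ends.
> 4. Give Hedge the losses $\hat\ell_j(h)=1-y_\tau+(2y_\tau-1)R(h)$.

**Theorem 5.3.** *Let $2\le|\mathcal H|<\infty$. With a suitable block length, Algorithm 2 has expected regret $O\big(K^2(m\ln|\mathcal H|)^{1/3}T^{2/3}\big)$ against every oblivious adversary.*

*Proof.* Let $\ell_j(h)$ be the average of $\mathbf 1\{\bar h(x_t)\ne y_t\}$ over the eligible rounds of block $j$. By Lemma 5.2, $\hat\ell_j(h)$ has conditional mean $\ell_j(h)$ given the earlier blocks.

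The entries of each $\hat\ell_j$ lie in an interval of length $2K^3$. On any $n$ such loss vectors, suitably tuned Hedge has regret at most $K^3\sqrt{2n\ln|\mathcal H|}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, after rescaling). Taking expectations, the optimal hypothesis $h^\star$ satisfies
$$\mathbb E\sum_{j=1}^n\big(\ell_j(h^{(j)})-\ell_j(h^\star)\big)\le K^3\sqrt{2n\ln|\mathcal H|}.$$

In all but $3r+5$ rounds of a block, the learner plays $h^{(j)}$ for at least the second consecutive time since a completed reset. By Lemma 4.2(b), the agent then receives the label $\bar h^{(j)}(x_t)$. Charging one mistake for each other round and each ineligible round gives
$$\mathbb E[\mathsf{Regret}(T)]\le b+(4r+7)\frac Tb+K^3\sqrt{2Tb\ln|\mathcal H|}.$$
Take $b=\big\lceil\big(m^2T/(K^6\ln|\mathcal H|)\big)^{1/3}\big\rceil$. If $r+2<b\le T$, this gives the theorem. Otherwise the claimed bound is $\Omega(T)$, and it holds for any play. ∎

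### 5.3 Lower Bound

**Theorem 5.4.** *There are a graph with four nodes, a class with two hypotheses, and universal constants $c,C>0$ with the following property. For all $\gamma\in(0,1)$ and $T\ge Cm$, every randomized learner has*
$$\mathbb E[\mathsf{Regret}(T)]\ge c\,m^{1/3}\left(\frac{T}{\ln(T/m)}\right)^{2/3}$$
*on some fixed sequence of agents.*

The idea is that comparing the two hypotheses requires changing where agents report, and each change costs $\Omega(m)$ mistakes. We must also account for learners that profit from sending negative agents to the wrong node.

*Proof.* The edges are $g\to o$, $o\to u_1$ and $o\to u_2$. Hypothesis $h^i$ is the indicator of $u_i$, for $i\in\{1,2\}$. An agent at $g$ breaks ties toward $o$. An agent at $o$ breaks ties in the order $u_1,u_2,o$. Let $z_t$ be the node that an agent at $o$ would report in round $t$. Put
$$b=\lceil5m\rceil,\qquad n=\lfloor T/b\rfloor,\qquad w=\lfloor\log_2n\rfloor+1,$$
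$$\kappa=10^{-3},\qquad \sigma^2=\frac{\kappa^2}{64w},\qquad \eta=\frac{\kappa}{2(w^2n)^{1/3}} .$$

Draw $\chi\in\{1,2\}$ uniformly, and draw independent $\xi_j,\zeta_j^1,\zeta_j^2\sim\mathcal N(0,\sigma^2)$ for $j\in[n]$. Let $p(j)$ be $j$ minus the largest power of two dividing $j$. Set $U_0=0$ and $U_j=U_{p(j)}+\xi_j$. Each $U_j$ is a sum of at most $w$ increments. Each integer lies in at most $w$ of the intervals $[p(j),j)$, because intervals of equal length are disjoint.

Let $V_j^i$ be $U_j+\zeta_j^i+\eta\mathbf 1\{i=\chi\}$, clipped to $[-\kappa,\kappa]$. In the $j$-th block of $b$ rounds, agents are drawn independently with the following probabilities, listed in units of $1/24$.

| | $x=g$ | $x=o$ | $x=u_i$ |
|---|---|---|---|
| $y=1$ | $0$ | $9-V_j^1-V_j^2$ | $1+V_j^i$ |
| $y=0$ | $6$ | $1+V_j^1+V_j^2$ | $3-V_j^i$ |

The last $T-nb$ agents are $(g,0)$. Both hypotheses classify them correctly, so we may ignore these rounds. The sequence does not depend on the learner, and it suffices to bound the regret averaged over it.

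**Step 1: irregular rounds are costly.** Accepting agents at $g$, $o$ and $u_i$, instead of rejecting them, lowers the probability of a mistake by
$$-\tfrac3{12},\qquad\tfrac1{12}(4-V_j^1-V_j^2),\qquad\tfrac1{12}(V_j^i-1),$$
respectively. For $h^i$, which accepts agents at $o$ and $u_i$, the total is $(3-V_j^{3-i})/12$.

Let $e_t$ be the learner's mistake probability minus that of $h^\chi$, conditional on $\chi$, the values $V$, $s_t$ and $h_t$. Then $\mathbb E[\mathsf{Regret}(T)]\ge\mathbb E\sum_te_t$. Assign each round the first type below that applies. The stated bounds use only $|V_j^i|\le1/4$.

1. An agent at $o$ would be rejected. Then $12e_t\ge11/4$.
2. An agent at $g$ would be accepted. Then $12e_t\ge5/4$.
3. $z_t=o$. Then $12e_t\ge-7/4$.
4. $h_t(u_1)=h_t(u_2)=1$. Then $12e_t\ge3/4$.

A round of none of these types is *regular*. In a regular round with $z_t=u_i$, the learner accepts the same agents as $h^i$, and $12e_t=V_j^\chi-V_j^i$.

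To control rounds of type 3, consider the potential
$$\Phi_t=\big\lceil\big(s_t(g)-s_t(z_t)\big)_+\big\rceil .$$
It starts at $0$ and rises by at most $1$ in a round of type 1. In any other round $h_t(z_t)=1$, so $s_{t+1}(z_{t+1})=\gamma s_t(z_t)+1$ and the potential does not rise.

In a round of type 3, we have $h_t(o)=1$ while an agent at $g$ is rejected. This forces $s_t(g)>s_t(o)$ and $h_t(g)=0$, so the potential falls by at least $1$. Hence type 3 occurs no more often than type 1. If $I$ is the number of irregular rounds, it follows that
$$\sum_{t\text{ irregular}}e_t\ge I/24.\tag{6}$$

**Step 2: changing the report takes many irregular rounds.** Let $u_{a_j}$ be the higher-scoring of $u_1,u_2$ at the start of block $j$, with ties going to $u_1$. Call block $j$ *steady* if $z_t=u_{a_j}$ in all its rounds and in the round following it. Let $S$ be the number of unsteady blocks.

We claim that a block $j\ge2$ is steady if blocks $j-1$ and $j$ together contain $k<m/10$ irregular rounds. A regular round has $z_{t+1}=z_t$, which settles the case $k=0$. Otherwise $m>10$. Consider
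$$D_t=|s_t(u_1)-s_t(u_2)|,\qquad A_t=s_t(g)+s_t(o),\qquad \Gamma_t=\big(|s_t(g)-s_t(o)|-1\big)_+ .$$
In a regular round, the higher of $u_1,u_2$ is labeled $1$ and the other is labeled $0$. The node reported by an agent at $g$ is labeled $0$. Therefore
$$D_{t+1}=\gamma D_t+1,\qquad A_{t+1}\le\gamma A_t+1,\qquad\Gamma_{t+1}\le\gamma\Gamma_t .$$
In any round,
$$D_{t+1}\ge\gamma D_t-1,\qquad A_{t+1}\le\gamma A_t+2,\qquad\Gamma_{t+1}\le\gamma\Gamma_t+1 .$$
Unroll these relations from the start of block $j-1$, using $\gamma^b\le e^{-5}$. For every $t$ in block $j$ or immediately after it,
$$D_t\ge m(1-e^{-5})-2k\ge0.79m,$$
$$s_t(o)\le\frac{A_t+\Gamma_t+1}2\le\frac{m+3me^{-5}+2k+1}2\le0.67m .$$
Thus $z_t\ne o$. Moreover $\gamma D_t>1$, so $s_t(u_1)-s_t(u_2)$ cannot change sign. This proves the claim, and hence
$$S\le1+20I/m.\tag{7}$$

Let $\Delta_j=V_j^\chi-V_j^{a_j}$. A regular round of a steady block has $12e_t=\Delta_j$. Every regular round has $|12e_t-\Delta_j|\le2\kappa$, and also $|\Delta_j|\le2\kappa$. Combining these facts with (6), (7) and $b\le6m$ gives
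$$\sum_te_t\ \ge\ \frac I{24}-\frac\kappa6(I+bS)+\frac b{12}\sum_j\Delta_j\ \ge\ \frac{mS}{960}-m+\frac b{12}\sum_j\Delta_j .\tag{8}$$

The variables $\zeta_j^1,\zeta_j^2$ have the same law and are independent of $(U_j,a_j,\chi)$. Therefore
$$\mathbb E\Delta_j=\mathbb E\Big[\mathbf 1\{a_j\ne\chi\}\big(\mathrm{clip}(U_j+\zeta_j^1+\eta)-\mathrm{clip}(U_j+\zeta_j^1)\big)\Big].$$
The difference of clipped values is nonnegative, and equals $\eta$ when $|U_j+\zeta_j^1|\le\kappa/2$. By Chebyshev's inequality, this condition fails with probability at most $8w\sigma^2/\kappa^2=1/8$. Hence
$$\mathbb E\Delta_j\ge\eta\,\big(\Pr[a_j\ne\chi]-\tfrac18\big)_+ .\tag{9}$$

**Step 3: few unsteady blocks give little information.** At the start of block $j$, additionally tell the learner $Y_j=U_j+\eta\mathbf 1\{a_j\ne\chi\}$ and $\zeta_j^{3-a_j}$. These determine $V_j^{3-a_j}$.

While $z_t=u_{a_j}$, agents at $o$ and at $u_{a_j}$ give the same report. Adding their columns in the table cancels $V_j^{a_j}$. The law of $(v_t,y_t)$ then depends only on what the learner already knows.

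If $z_t\ne u_{a_j}$ in some round of the block, then before the first such round also reveal the unclipped value of $V_j^{a_j}$. This value is $Y_j+\zeta_j^{a_j}\pm\eta$, with the sign determined by $\chi$.

Let $P_i$ be the law of this enlarged transcript, including the learner's randomness, given $\chi=i$. In the chain rule for $\mathrm{KL}(P_1\|P_2)$, only three kinds of observation contribute:

- the values $Y_j$ with $p(j)=0$, of which there are at most $w$;
- the values $Y_j$ with $p(j)\ge1$ and $a_j\ne a_{p(j)}$, of which there are at most $wS$, since $[p(j),j)$ then contains an unsteady block;
- the extra values revealed within blocks, of which there are at most $S$.

Each is conditionally Gaussian with variance $\sigma^2$, and its two possible means differ by at most $2\eta$. Since $\mathbb E_{P_1}[1+S]\le2\,\mathbb E[1+S]$,
$$\mathrm{KL}(P_1\|P_2)\le\frac{2\eta^2}{\sigma^2}\cdot2w\cdot2\,\mathbb E[1+S]=128\,(w/n)^{2/3}\,\mathbb E[1+S].$$

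If $\mathbb E[1+S]>(n/w)^{2/3}/256$, then (8) and (9) give regret at least $\Omega(m(n/w)^{2/3})-2m$. Otherwise the divergence is at most $1/2$, and Pinsker's inequality gives $\Pr[a_j\ne\chi]\ge1/4$ for all $j$. Then (8) and (9) give regret at least
$$nb\eta/96-m=\Omega\big(m(n/w)^{2/3}\big)-m .$$
Finally, $n=\Theta(T/m)$ and $w=\Theta(\ln(T/m))$. For large enough $C$ the subtracted terms are absorbed, and the theorem follows. ∎

### 5.4 Discussion on transparency

Our results separate two effects of withholding. When some hypothesis is perfect, the learner needs to enlarge its positive region only a few times. Memory then contributes a cost that does not grow with $T$.

When the learner must distinguish two nearly equal hypotheses, it needs to redirect agents repeatedly. With a published classifier, it can do so in every round, using randomness that the adversary has not seen. With a withheld classifier, it can do so only through its past decisions. An adaptive adversary sees those decisions too, which explains Theorem 5.1. An oblivious adversary does not, but each redirection costs mistakes, which explains Theorem 5.4.

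## 6 Conclusion and Open Problems

We determined the optimal deterministic mistake bound against agents who respond to past classifiers. A biased vote with a frozen threshold pays for degree and memory additively, up to a logarithm, and achieves the optimal factor on $\mathsf{OPT}$. For randomized learners, the optimal exponent of $T$ is $1$ against adaptive adversaries and $2/3$ against oblivious ones.

Several questions remain. The first is the right dependence on $K$ in Theorem 5.3, and its extension to infinite classes. The second is whether randomization improves the realizable bound. Finally, the gadget behind Theorems 4.5 and 5.1 is infinite and uses adversarial tie-breaking. It would be interesting to know how much better a learner can do on small graphs, or when indifferent agents stay put.
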